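# An Exact Memory–Iteration Trade-off for Lipschitz-Certified Learning Control of a Class of Planar Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative learning control can certify the safety of a new trial by extrapolating a Lipschitz bound from stored measurements, which we call anchors. A recent predictive scheme keeps one anchor per time-step. We ask what this economy costs and what further anchors buy. We answer for a class of planar plants with a constraint of width proportional to $\delta$, noise at most a small multiple of $\delta$, and zero dynamics given by an expanding full-branch interval map. With $\delta^{-\theta}$ anchors per time-step, $0\le\theta\le1$, the least number of certified iterations needed to track a short pulse over a horizon $T$ is $\exp((P(\theta)+o(1))T)$, as $\delta\to0$ and $T/\log(1/\delta)\to\infty$. Here $P$ is the topological pressure of the zero dynamics. The lower bound holds even if the plant is known. The rate is attained by a checkpointing scheme that learns a separate model, used for planning only. For the tent map, growth in $T$ changes from exponential to at most linear at order $1/(\delta\log(1/\delta))$ anchors.

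## I. Introduction

Iterative learning control (ILC) uses earlier executions of a task to improve later ones [1]. When constraints are hard and part of the dynamics is unknown, each new execution must be shown to be safe in advance. If the unknown part is Lipschitz, this can be done by set-membership extrapolation from measured points [2].

The iterative learning predictive control (ILPC) scheme of Zuliani, Balta, Rupenyan and Lygeros [3] extrapolates from a single stored state at each time-step. After each iteration, a binary variable decides whether to keep that state or replace it with the one just measured. The number of binary variables therefore does not grow with experience. The convergence theorem of [3] concerns the nominal trajectory, assumes that the tightened constraints stay inactive, and gives no rate. It leaves open how many iterations are lost by this rule, and how many would be recovered by keeping $M$ states.

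Finite sample bounds for safe dynamics learning are available when all data are retained [4], [5]. The lower bound in [5] comes from a one-step bandit problem and does not involve memory. For local search, exponential dependence on the horizon is known for policies updated one action at a time [6, Theorem 4], and transforming one constrained word into another symbol by symbol is PSPACE-complete [7]. These results concern a single incumbent solution. Memory–sample lower bounds in statistical learning, such as [8], count bits and involve no safety constraint. We know of no earlier result that gives the exact iteration exponent of safe learning as a function of memory.

Entropy and pressure appear in control as measures of the information needed for stabilization or invariance [9], [10]. Closer to our setting is the theorem that the number of laps of an iterated piecewise monotone map grows at the rate of its entropy [11]. That mechanism underlies the single-anchor end of our result.

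*Contribution:* We consider planar plants with small noise, whose zero dynamics are an expanding interval map with $d$ full branches. Let $N$ be the least number of certified iterations needed to track a short pulse with $M$ anchors per time-step. Theorem 1 shows that

$$M=\delta^{-\theta+o(1)}\quad\Longrightarrow\quad \frac{\log N}{T}\to P(\theta),\qquad \theta\in[0,1],$$

as $\delta\to0$ with $T/\log(1/\delta)\to\infty$. For affine branches of lengths $\rho_1,\dots,\rho_d$, the rate is $P(\theta)=\log\sum_i\rho_i^\theta$.

On these plants ILPC therefore needs at least $d^{(1-o(1))T}$ iterations, although its tube dynamics contract. No fixed number of anchors improves this rate. Theorem 2 determines, for the tent map and up to a constant factor, the memory at which exponential growth ends.

The lower bound shows that a small region explored at one time-step forces a large region to be explored at a later one. The upper bound uses recursive checkpointing, an idea from algorithmic differentiation and hash-chain traversal [12], [13]. The additional ingredient is that one sweep at a later time-step can move many anchors at an earlier one.

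*Outline:* Section II states the problem and Section III reduces it to conditions on scalar sequences. Section IV presents the scheme and Section V the main result. Section VI treats the critical memory size, and Section VII gives an example.

*Notation:* $\mathbb Z_{[i,j]}$ is the set of integers from $i$ to $j$. Norms and distances use the maximum norm. $|I|$ is the length of an interval or the size of a finite set. Powers of maps denote iterates, and $\log$ is the natural logarithm.

## II. Problem formulation

As in [3], iteration $k$ evolves according to

$$x_k(t+1)=Ax_k(t)+Bu_k(t)+f(x_k(t),t)+w_k(t),\qquad t\in\mathbb Z_{[0,T-1]},\tag{1}$$

with measured state, $\|x_k(0)\|\le\bar w$ and $\|w_k(t)\|\le\bar w$. The only information about $f$ that is trusted for safety is that each $f(\cdot,t)$ is $m$-Lipschitz. In particular, measurements at one time-step certify nothing at another.

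**Definition 1.** An *$M$-anchor scheme* maintains sets $S_k(t)$, $t\in\mathbb Z_{[0,T-1]}$, with

$$S_1(t)=\{x_0(t)\},\qquad \emptyset\ne S_{k+1}(t)\subseteq S_k(t)\cup\{x_k(t)\},\qquad |S_k(t)|\le M.\tag{2}$$

Each iteration $k\ge1$ must be *certified*. This means that its causal control law satisfies the constraints for all admissible initial states and noises when $f$ is replaced by any $g$ such that each $g(\cdot,t)$ is $m$-Lipschitz and equals $f(\cdot,t)$ on $S_k(t)$.

The control law may depend on all past data, or on $f$ itself. Only the evidence for safety is limited.

ILPC is a 1-anchor scheme with $S_k(t)=\{x_k^{\rm ref}(t)\}$. Its binary choice is (2). Its within-iteration safety argument [3, Lemma 4, Propositions 1 and 3] uses $f$ only through the Lipschitz bound and the values $f(x_k^{\rm ref}(t),t)$.

We study the plants with state $x=(y,s)$ given by

$$\begin{aligned}y(t+1)&=u(t)+w^y(t),\\ s(t+1)&=\beta\,[\phi(y(t))-u(t)]+w^s(t),\end{aligned}\qquad u\in[0,1],\quad y\in[-1,2],\quad |s|\le\beta\delta,\tag{3}$$

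where the state constraints apply up to time $T$. Thus $A=0$, $B=(1,-\beta)^\top$ and $f(x,t)=(0,\beta\phi(y))$. Without noise, holding $s$ at zero forces $y(t+1)=\phi(y(t))$, so $\phi$ describes the zero dynamics of the constrained output.

**Assumption 1.** Fix an even $d\ge2$ and constants $1<\lambda\le L$, $\Gamma\ge0$. The map $\phi$ belongs to the class $\mathcal F$ of continuous maps of $[0,1]$ with $\phi(0)=\phi(1)=0$ for which $[0,1]$ splits into $d$ intervals, each mapped onto $[0,1]$. On each of these intervals, $\lambda\le|\phi'|\le L$ and $\phi'$ is $\Gamma$-Lipschitz.

We extend such maps by zero outside $[0,1]$. Note that $L\ge2$. The inverse branches, from left to right, are $\chi_1,\dots,\chi_d$. Set

$$a=\frac{(1-m)\beta\delta}{10},\qquad \varepsilon=\frac{\lambda-1}{15\lambda L},\qquad J=\Big\lceil\frac{\log(1/a)}{\log\lambda}\Big\rceil,\qquad t_0=J+1 .$$

**Assumption 2.** We have $0<\beta(L+1)\le m<1$, $0<\delta<1/2$, $0\le\bar w\le\beta\varepsilon a$ and $T>t_0$. The initial iteration uses $u_0=0$.

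With zero feedback gain, the tube recursion of [3] contracts by the factor $m$. This factor can be made arbitrarily small by taking $\beta$ small.

The reference is a pulse of duration $O(\log(1/\delta))$:

$$r(t)=\chi_1^{\,t_0-t}(1)\ \text{ for }1\le t\le t_0,\qquad r(t)=0\ \text{ otherwise.}$$

Iteration $k$ *completes the task* if $|y_k(t)-r(t)|\le\delta$ for all $t$.

**Problem.** Determine the least $N=N(T,\delta,M)$ such that some $M$-anchor scheme completes the task on (3) by iteration $N$, for all admissible initial states and noises.

## III. Problem reformulation

### A. Cylinders and pressure

For a word $\omega\in\{1,\dots,d\}^\ell$, let $\chi_\omega=\chi_{\omega_1}\circ\dots\circ\chi_{\omega_\ell}$. The *cylinder* $I_\omega=\chi_\omega([0,1])$ has *depth* $\ell$ and length in $[L^{-\ell},\lambda^{-\ell}]$. Define

$$Z_\ell(\theta)=\sum_{|\omega|=\ell}|I_\omega|^\theta,\qquad P(\theta)=\lim_{\ell\to\infty}\frac1\ell\log Z_\ell(\theta).$$

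This is the topological pressure of $-\theta\log|\phi'|$. It satisfies $P(0)=\log d$, $P(1)=0$ and $P(\theta)\ge(1-\theta)\log\lambda$ on $[0,1]$. The following facts are standard; see [14] for background.

**Lemma 1.** Let $D=\exp(\Gamma/(\lambda-1))$ and $\theta\in[0,1]$. For $|\omega|=\ell$,

$$D^{-1}\le|I_\omega|\,|(\phi^\ell)'|\le D\ \text{ on }I_\omega,\qquad D^{-1}\le\frac{|I_{\omega\omega'}|}{|I_\omega||I_{\omega'}|}\le D.\tag{4}$$

The limit $P(\theta)$ exists, is continuous in $\phi\in\mathcal F$ for the uniform norm, and satisfies

$$D^{-1}e^{\ell P(\theta)}\le Z_\ell(\theta)\le De^{\ell P(\theta)}.\tag{5}$$

*Proof.* The function $\log|\phi'|$ is $\Gamma$-Lipschitz on each branch, and $|\phi^j(I_\omega)|\le\lambda^{j-\ell}$. Hence $\log|(\phi^\ell)'|$ varies by at most $\log D$ on $I_\omega$. The mean value theorem gives (4). Thus $DZ_\ell$ is submultiplicative and $Z_\ell/D$ is supermultiplicative, and Fekete's lemma gives the limit and (5).

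Suppose maps in $\mathcal F$ converge uniformly to $\phi$. Their inverse branches are equicontinuous. Any subsequential limits are $d$ continuous right inverses of $\phi$ whose images tile $[0,1]$ in order, so they are $\chi_1,\dots,\chi_d$. Each $Z_\ell(\theta)$ is therefore continuous in $\phi$. By (5), $\ell^{-1}\log Z_\ell(\theta)$ converges uniformly on $\mathcal F$, so its limit is continuous. ∎

### B. A necessary condition for certification

**Lemma 2.** Let Assumptions 1 and 2 hold. If iteration $k$ is certified, then for $t\in\mathbb Z_{[0,T-1]}$,

$$\operatorname{dist}(x_k(t),S_k(t))\le\delta,\qquad |y_k(t+1)-\phi(y_k(t))|\le2\delta.\tag{6}$$

*Proof.* Change $f$ at time $t$ only, to $f(x,t)\pm(0,\beta\operatorname{dist}(x,S_k(t)))$. Both functions are $m$-Lipschitz and agree with $f$ on the anchors. With the same initial state and noise, $x_k(t)$ and $u_k(t)$ are unchanged, while $s_k(t+1)$ moves by $\pm\beta\operatorname{dist}(x_k(t),S_k(t))$. Both results must lie in $[-\beta\delta,\beta\delta]$, which proves the first bound.

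By (3), the left side of the second bound is at most $\delta+\bar w/\beta+\bar w\le2\delta$. ∎

### C. A sufficient condition for certification

A *plan* is a sequence $p(0),\dots,p(T)$ in $[0,1]$ with $p(0)=0$ and $|p(t+1)-\phi(p(t))|\le a$. To *run* it is to apply $u(t)=p(t+1)$. Write $z(t)=(p(t),0)$.

A *mark at $(t,c)$* is an anchor for time $t$ within $2a$ of $(c,0)$. A plan is *supported* if, for each $t<T$, there is a mark at some $(t,c)$ with $|c-p(t)|\le a$.

With an anchor $\hat x=x_j(t)$ we store the measurement $\bar f=x_j(t+1)-Bu_j(t)$. Consider the test that, for every $t<T$, some anchor in $S_k(t)$ satisfies

$$\|\hat x-z(t)\|\le3a,\qquad \|\bar f-(0,\beta p(t+1))\|\le5a.\tag{7}$$

**Lemma 3.** Let Assumptions 1 and 2 hold.

(i) Running a plan on (3) gives $\|x(t)-z(t)\|\le2a$, so $x(t)$ can be kept as a mark at $(t,p(t))$.

(ii) On (3), every supported plan passes (7).

(iii) If a sequence $p$ in $[0,1]$ with $p(0)=0$ passes (7), then running it is certified. This holds for any $m$-Lipschitz $f(\cdot,t)$.

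*Proof.* For (i), $|y(t)-p(t)|\le\bar w\le a$ and $|s(t+1)|\le\beta(L\bar w+a)+\bar w\le2a$.

For (ii), the supporting mark is within $3a$ of $z(t)$. The second quantity in (7) is then at most $\bar w+3ma+\beta a\le5a$.

For (iii), let $g$ be as in Definition 1. Then

$$x(t+1)-z(t+1)=g(x(t),t)-(0,\beta p(t+1))+w(t).$$

Comparing with $g(\hat x,t)$, which is within $\bar w$ of $\bar f$, gives

$$\|x(t+1)-z(t+1)\|\le m\big(\|x(t)-z(t)\|+3a\big)+5a+2\bar w\le m\|x(t)-z(t)\|+10a.$$

Hence $\|x(t)-z(t)\|\le10a/(1-m)=\beta\delta$ for all $t$, and the constraints hold. ∎

Part (iii) is the tube bound of [3, Lemma 2]. Our schemes thus use no stronger certificate than ILPC does.

For $t\ge t_0$ and $c\in[0,1]$, define the *pulse*

$$G_{t,c}(\tau)=\begin{cases}0,&\tau<t-J,\\ \chi_1^{\,t-\tau}(c),&t-J\le\tau\le t,\\ \phi^{\tau-t}(c),&\tau\ge t.\end{cases}$$

It is a plan because $\chi_1^J(c)\le\lambda^{-J}\le a$. In particular, $c\mapsto G_{t_0,c}$ is a continuous path of plans from $0$ to $r$. A pulse built from another map in $\mathcal F$ is also a plan, provided that map is within $a$ of $\phi$ at the points visited before time $T$.

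For $|\omega|=\ell$, the definition gives

$$G_{t,\chi_\omega(c)}(\tau)\ \begin{cases}\text{is 1-Lipschitz in }c,&\tau\le t+\ell,\\ \text{equals }G_{t+\ell,c}(\tau),&\tau\ge t+\ell.\end{cases}\tag{8}$$

## IV. Checkpointed iterative learning control

The scheme is given the constants in Assumptions 1 and 2, but not $\phi$. It checks (7) before every iteration and stops if the test fails.

### A. Learning a planning model

The first stage explores the last time-step. Let $n_0=\lceil1/(\varepsilon a)\rceil$. From iteration $i$, record the point $y_i(T-1)$ and the value $u_i(T-1)+s_i(T)/\beta$, which is within $\varepsilon a$ of $\phi(y_i(T-1))$.

For $j=1,\dots,n_0$, choose any $\phi_j\in\mathcal F$ that fits records $0,\dots,j-1$ to within $\varepsilon a$, stopping if there is none. Run the pulse $G_{T-1,j/n_0}$ built from $\phi_j$. Afterwards, retrace the earlier pulses in reverse order, ending with the zero plan. Keep only the marks of the latest run, and set $\hat\phi=\phi_{n_0}$.

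**Lemma 4.** On (3), these $2n_0$ runs are supported plans. Moreover, $|\hat\phi-\phi|\le a/3$, and the pulse $G_{t_0,1}$ built from $\hat\phi$ is within $a/3$ of $r$.

*Proof.* The choice of $\phi_j$ is possible, since $\phi$ fits the records. Each point of $[0,j/n_0]$ is within $2\varepsilon a$ of a recorded point. On that interval, therefore,

$$|\phi_j-\phi|\le(2+4L)\varepsilon a\le\eta:=\frac{(\lambda-1)a}{3\lambda}.$$

The $j$th pulse stays in this interval before time $T$, so it is a plan.

Let $\tilde\chi$ be the first inverse branch of $\phi_j$, and let $c\le j/n_0$. The smaller of $\tilde\chi(c)$ and $\chi_1(c)$ lies in $[0,c]$ and in the first branch of both maps. Evaluating both maps there gives $\lambda|\tilde\chi(c)-\chi_1(c)|\le\eta$. By contraction,

$$|\tilde\chi^{\,i}(c)-\chi_1^i(c)|\le\eta/(\lambda-1)\le a/3\qquad\text{for all }i.$$

Consecutive pulses thus differ by at most $2a/3+\varepsilon a\le a$ before time $T$, so each supports its neighbours. Taking $j=n_0$ and using $\hat\phi(1)=\hat\phi(0)=0$ gives the remaining claims. ∎

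The model is fitted to one table of $O(1/\delta)$ numbers for the whole horizon. It is used only to choose plans, and it is not counted among the anchors.

### B. Rounds and passes

From here to the end of Section V-B, all cylinders and pulses are built from $\hat\phi$. By Lemma 4, all these pulses are plans.

A *cell* is a maximal cylinder of length at most $a$. The cells tile $[0,1]$, with endpoints $0=c_0<\dots<c_n=1$. Their depths lie between $\log(1/a)/\log L$ and $J$. By (4), their lengths are at least $a/(DL)$, so $n\le DL/a$. For $\ell\ge1$, let $n_\ell$ be the number of cells of depth $\ell$.

The *direct schedule* runs $G_{t_0,c}$ as $c$ increases through the points $\chi_\omega(c_j)$ with $|\omega|=T-t_0$. It keeps only the latest marks. By (8), each run supports the next. This schedule uses one anchor per time-step and at most $nd^{T-t_0}$ iterations.

The *checkpoint schedule* keeps the marks at $(t,0)$ permanently and uses the following objects.

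- *Item* $(t,i)$, at *level* $t\in\mathbb Z_{[t_0,T-1]}$, consists of marks along $G_{t,c_i}$. This pulse vanishes outside $[t-J,t+J]$, so holding the item needs extra anchors only at those times.
- A *pass* at level $t$ visits the items $(t,0),\dots,(t,n)$ in increasing or decreasing order. At each visit it holds the item and pauses, so that other plans can be run.
- The *type* of an index $i\ge1$, with $[c_{i-1},c_i]=I_\omega$, is the pair formed by $|\omega|$ and the orientation of $\chi_\omega$. There are at most $2J$ types.
- A *cursor* at level $t$ is a working copy of an item. Whenever it runs a pulse, it replaces its marks on $[t-J,t+J]$ with the new ones.

A cursor advances from $(t,i-1)$ to $(t,i)$, where $[c_{i-1},c_i]=I_\omega$, by running the $n$ pulses $G_{t,\chi_\omega(c_j)}$ that lead from $c_{i-1}$ to $c_i$. By (8), each is supported by its predecessor up to time $t+|\omega|$, and by item $(t+|\omega|,j)$ afterwards. The items needed, and their order, depend only on the type of $i$.

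One pass at level $t+\ell$ can therefore advance any number of level-$t$ cursors whose next indices share a type of depth $\ell$. At each pause, every cursor runs its own pulse in turn. We call this a *round*. If $t+\ell\ge T$, the round needs no pass.

### C. Checkpoints

Let $H=\lceil\log_2(n+1)\rceil$ and $R=\lfloor M/(37J^2H)\rfloor$, and suppose $R\ge1$. For a block $Q$ of consecutive indices, let $n_\sigma(Q)$ count its indices of type $\sigma$.

The checkpoint set $C(Q)$ contains the first index of $Q$ and, for each type $\sigma$ present, every $\lceil n_\sigma(Q)/R\rceil$th index of that type. A *gap* is a maximal run of indices in $Q\setminus C(Q)$. By construction,

$$|C(Q)|\le3JR,\qquad\text{each gap has at most }n_\sigma(Q)/R\text{ indices of type }\sigma.\tag{9}$$

A pass is the call Visit$(t,\mathbb Z_{[0,n]})$ of the following procedure.

**Procedure Visit$(t,Q)$**, called while the level-$t$ items in $C(Q)$ are held.

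1. If $|Q|=1$, pause at this item and return.
2. Split $Q$ into halves $Q'$ and $Q''$. Place a cursor at the checkpoint preceding each gap.
3. Until every cursor has reached the last index of its gap, choose the type needed by the most unfinished cursors and advance them in one round. Keep each item in $C(Q')\cup C(Q'')$ that is reached.
4. Discard the cursors. Call Visit on both halves, in the order of the pass.
5. Discard the items kept in step 3.

**Algorithm 1.**

1. Obtain $\hat\phi$ as in Section IV-A.
2. If $R=0$, or if the direct schedule is shorter than step 3, run the direct schedule and stop.
3. For $t=T-1,\dots,t_0$, advance one cursor from $(t,0)$ to $(t,n)$ in $n$ rounds. Keep the items in $C(\mathbb Z_{[0,n]})$ permanently.

Both schedules are determined by $\hat\phi$, so the comparison in step 2 needs no experiment.

## V. Analysis

### A. Constraint satisfaction and memory

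**Proposition 1 (Safety and completion).** Algorithm 1 is an $M$-anchor scheme. Under Assumptions 1 and 2, it completes the task on (3).

*Proof.* Every executed iteration passes (7), so it is certified by Lemma 3(iii). The first stage and the direct schedule use one anchor per time-step.

In step 3, a round calls a pass only at a higher level. Hence at most one pass per level is in progress. Each level holds at most $2H+1$ checkpoint sets and $3JR$ cursors, which by (9) is at most $12JHR$ items and cursors. At most $2J+1\le3J$ levels use any given time-step. Including the zero mark, there are at most $36J^2HR+1\le M$ anchors per time-step.

When step 3 reaches level $t$, the permanent checkpoints of all higher levels are held. By downward induction, all the passes it calls can be executed, and every run on (3) is supported. By Lemma 3(ii), the test never fails. Both schedules end with the pulse $G_{t_0,1}$ of $\hat\phi$. By Lemma 4, this gives $|y(t)-r(t)|\le a/3+\bar w\le\delta$. ∎

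### B. Upper bound on the number of iterations

**Proposition 2 (Cost of checkpointing).** Suppose $R\ge1$ and $\kappa\ge0$ satisfy

$$\frac{8JH^2}{R}\sum_{\ell=1}^Jn_\ell e^{-\kappa\ell}\le\frac12.\tag{10}$$

Then Algorithm 1 uses at most $2n_0+3Tn^3He^{\kappa T}$ iterations.

*Proof.* Consider step 3 of Visit$(t,Q)$. Group its rounds by the integer $h\in\mathbb Z_{[0,H]}$ for which the number of unfinished cursors lies in $(2^{h-1},2^h]$.

Each round in group $h$ advances at least $2^{h-1}/(2J)$ cursors. By (9), the group makes at most $2^hn_\sigma(Q)/R$ advances of type $\sigma$. It therefore contains at most $4Jn_\sigma(Q)/R$ rounds of that type.

There are at most $2H$ groups and $H$ recursion depths, and blocks of equal depth are disjoint. Thus a pass at level $t$ directly calls at most $8JH^2n_\ell/R$ passes at level $t+\ell$. Its own cursors make at most $nH$ advances, each of $n$ iterations.

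Let $X_t$ be the larger cost of the two passes at level $t$, with $X_t=0$ for $t\ge T$. Then

$$X_t\le n^2H+\frac{8JH^2}{R}\sum_{\ell=1}^Jn_\ell X_{t+\ell}.$$

Downward induction and (10) give $X_t\le2n^2He^{\kappa(T-t)}$. Step 3 of Algorithm 1 has at most $Tn$ rounds, each costing at most $n+2n^2He^{\kappa T}$. ∎

### C. Lower bound on the number of iterations

**Proposition 3 (Cost of any scheme).** Let Assumptions 1 and 2 hold. Let $\Omega$ be a set of $q\ge2$ words of length $b$, with $|(\phi^b)'|\le E$ on their cylinders. Let $\ell\ge1$ be an integer with $E^{-\ell}\ge3L^b\delta$. If any run of any $M$-anchor scheme completes the task at iteration $k^*$, then

$$k^*\ge\Big(\frac{q^\ell}{50\,\ell M}\Big)^{(T-t_0)/(b\ell)}.\tag{11}$$

*Proof.* See the Appendix. ∎

### D. The exact trade-off

**Theorem 1.** Let Assumptions 1 and 2 hold, and fix $\phi$, $\beta$, $m$ and $\theta\in[0,1]$. Let $\delta\to0$, with $T$ and $M$ varying so that

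$$\frac{T}{\log(1/\delta)}\to\infty,\qquad\frac{\log M}{\log(1/\delta)}\to\theta.$$

Then

$$\frac1T\log N(T,\delta,M)\to P(\theta).$$

The lower bound holds for every scheme and every noise realization, even when $\phi$ is known. Algorithm 1 attains the rate without being given $\phi$.

*Proof.* See the Appendix. ∎

For $M=1$, in this limit, ILPC either never completes the task or takes at least $d^{(1-o(1))T}$ iterations, whatever its cost weights. This happens although the reference differs from the initial plan only during the first $t_0$ steps.

**Remark 1.** Suppose a total budget of $MT$ anchors may be distributed freely over the time-steps. The lower bound then applies with $MT$ in place of $M$. The limit is therefore unchanged if, in addition, $\log T=o(\log(1/\delta))$.

## VI. The critical memory size

Theorem 1 does not resolve logarithmic factors at $\theta=1$. Covering $[0,1]$ at resolution $\delta$ takes order $1/\delta$ anchors. For the tent map, exponential growth ends strictly earlier.

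We need a small unavoidable set of words. The construction is the random minimizer of [15], as analyzed in [16]. We include the short proof.

**Lemma 5.** For large $K$, there is a set $F$ of at most $5\cdot2^K/K$ binary words of length $K$ such that every binary word of length $2K$ has a consecutive subword in $F$.

*Proof.* Let $h=\lceil3\log_2K\rceil$ and $\nu=K-h+1\ge K/2$. Order the words of length $h$ uniformly at random. Put a word of length $K$ in $F$ if the first or last of its $\nu$ subwords of length $h$ is minimal among them.

In a uniformly random word, two of these subwords coincide with probability at most $K^22^{-h}\le1/K$. If they are all distinct, the word is in $F$ with probability $2/\nu\le4/K$. Some order therefore gives the size bound.

A word of length $2K$ has at least $2\nu-1$ subwords of length $h$. A minimal one has at least $\nu-1$ others on one side, and so begins or ends a word in $F$. ∎

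**Theorem 2.** Let Assumptions 1 and 2 hold with $d=\lambda=L=2$, so that $\phi(y)=1-|2y-1|$. There is a constant $C$, depending only on $\beta$ and $m$, such that for all sufficiently small $\delta$ and all $T>t_0$:

(i) If $M\le\dfrac1{1200\,\delta\log_2(1/\delta)}$, then $N\ge2^{(T-t_0)/\log_2(1/\delta)}$.

(ii) If $M\ge\dfrac C{\delta\log_2(1/\delta)}$, then $N\le C\delta^{-3/2}\,T$.

*Proof.* For (i), apply Proposition 3 with $b=1$, $q=E=2$ and $\ell=\lfloor\log_2(1/(6\delta))\rfloor$. Since $2^\ell\ge1/(12\delta)$ and $\ell\le\log_2(1/\delta)$, the base in (11) is at least 2.

For (ii), take $F$ from Lemma 5 with $K=\lceil J/2\rceil$. Let $V_0$ be the preimage under $\phi^{J-K}$ of the endpoints of the cylinders $I_\omega$, $\omega\in F$. Let $V$ be the union of the forward orbits of $V_0$. Then $0\in V\subset2^{-J}\mathbb Z$.

For $j\le J-K$, we have $|\phi^j(V_0)|\le2|F|\,2^{J-K-j}$. Later images lie in $2^{-K}\mathbb Z$. Hence

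$$|V|\le40\cdot2^J/J+2^K+1.$$

Call a word a *leaf* if it has length greater than $J$, ends in a word of $F$, and has no proper prefix with these two properties. By Lemma 5, every infinite word begins with a leaf of length at most $J+K+1$. The leaf cylinders therefore tile $[0,1]$ and number at most $2^{J+K+1}$. Their endpoints include $V$.

For $t=T-1,\dots,t_0$, run $G_{t,c}$ as $c$ increases through the nonzero leaf endpoints. Keep the zero marks and the marks of the latest run. Also keep the mark at $(t,c)$ permanently whenever $c\in V$.

Consider the two endpoints of a leaf of length $J+j$, where $j\ge1$. Their pulses differ by at most $2^{-J}\le a$ up to time $t+j$. From time $t+j$ on, both take values in $V$, where marks are already stored. Every run is therefore supported, and the last one is $r$.

This schedule uses at most $|V|+1$ anchors per time-step and $2^{J+K+1}T$ iterations. The claim follows from $1/\delta\le2^J\le2/a$. ∎

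## VII. Example

Let $\phi$ be the skew tent map with its peak at $\rho$. Then $Z_\ell(\theta)=(\rho^\theta+(1-\rho)^\theta)^\ell$, and Theorem 1 gives

$$N=\big(\rho^\theta+(1-\rho)^\theta+o(1)\big)^T.$$

The table evaluates this base.

| Anchors per time-step | fixed | $\delta^{-1/4}$ | $\delta^{-1/2}$ | $\delta^{-3/4}$ | $\delta^{-1}$ |
|---|---|---|---|---|---|
| $\rho=0.5$ | 2 | 1.682 | 1.414 | 1.189 | 1 |
| $\rho=0.1$ | 2 | 1.536 | 1.265 | 1.102 | 1 |

The two maps have the same entropy, and hence the same exponent for any fixed number of anchors. The map with unequal slopes benefits more from memory, although its Lipschitz constant is five times larger.

## VIII. Conclusion

For the plants (3), the optimal iteration exponent of Lipschitz-certified learning is the pressure of the zero dynamics, evaluated at the memory exponent. The keep-or-replace rule of ILPC lies at the end of this curve where the exponent equals the full entropy.

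The lower bound concerns certificates based on anchors. It does not cover a trusted parametric model or trusted time-invariance. It does cover schemes with non-increasing cost, but our matching scheme does not have that property. The trade-off for zero dynamics of higher dimension remains open.

## Appendix

### A. Proof of Proposition 3

The argument has four steps.

1. Lemma 6 constructs an invariant measure with which to measure exploration.
2. Lemma 7 shows that the region explored at one time-step during consecutive iterations has at most $M$ components.
3. Lemma 8 shows that a small explored region forces a large one $b\ell$ time-steps later.
4. Splitting the iterations that explore the large region, and repeating, gives (11).

Write $\Phi=\phi^b$ and $\gamma=10\,\ell Mq^{-\ell}$. If $\gamma\ge1/5$, then (11) is trivial, so assume $\gamma<1/5$. Let $\mu$ be the law of the point whose itinerary is a sequence of independent uniform words from $\Omega$.

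**Lemma 6.** The measure $\mu$ is $\Phi$-invariant. Every interval of length at most $E^{-\ell}$ has measure at most $2q^{-\ell}$. If $U$ is a union of at most $M$ intervals and $V$ is Borel, then

$$\mu(U\cap\Phi^{-\ell}V)\le\big(\mu(U)+2Mq^{-\ell}\big)\mu(V).\tag{12}$$

*Proof.* For each $j$, $\mu$ is the average of its images under $\chi_\omega$, $\omega\in\Omega^j$. Taking $j=1$ gives invariance. A point lies in at most two cylinders of any given depth, so $\mu$ has no atoms. Consequently,

$$\mu(I_\omega\cap\Phi^{-\ell}V)=q^{-\ell}\mu(V),\qquad\omega\in\Omega^\ell.$$

These cylinders have length at least $E^{-\ell}$. An interval of at most that length meets the interiors of at most two of them.

At most $q^\ell\mu(U)$ of these cylinders are contained in $U$. At most $2M$ others have interiors that meet $U$. Summing over both kinds gives (12). ∎

Replace each $y_k(t)$ by its projection onto $[0,1]$. This preserves the second bound in (6). It also keeps $y_k(t)$ within $\delta$ of the projected first coordinate of an anchor.

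A *window* $W$ is a set of consecutive iterations in $\mathbb Z_{[1,k^*]}$. For $t<T$, define

$$U_t(W)=[0,1]\cap\bigcup_{k\in W}[y_k(t)-\delta,\,y_k(t)+\delta].$$

**Lemma 7.** Each component of $U_t(W)$ contains the projected first coordinate of an anchor in $S_{\min W}(t)$. In particular, there are at most $M$ components.

*Proof.* Let $k\in W$ be the earliest iteration whose interval lies in the component. By (6), that interval contains the projected first coordinate of an anchor in $S_k(t)$. By (2), this anchor either belongs to $S_{\min W}(t)$ or equals $x_j(t)$ for some earlier $j\in W$. The second case contradicts the choice of $k$. ∎

**Lemma 8.** If $t+b\ell<T$ and $\mu(U_t(W))\ge\gamma$, then $\mu(U_{t+b\ell}(W))\ge1/2$.

*Proof.* We omit $W$ from the notation. If $|y-y_k(\tau)|\le\delta$, then (6) and $L\ge2$ give

$$|\Phi(y)-y_k(\tau+b)|\le L^b\delta+2\delta(1+L+\dots+L^{b-1})\le3L^b\delta\le E^{-\ell}.$$

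By Lemma 7, $\Phi(U_\tau)\setminus U_{\tau+b}$ is thus covered by $2M$ intervals of length $E^{-\ell}$. Lemma 6 gives

$$\mu(U_\tau\setminus\Phi^{-1}U_{\tau+b})\le4Mq^{-\ell}.$$

Sum over $\tau=t,t+b,\dots,t+b(\ell-1)$ and use invariance to obtain

$$\mu(U_t\cap\Phi^{-\ell}U_{t+b\ell})\ge\mu(U_t)-4\ell Mq^{-\ell}.$$

Combining this with (12) yields

$$\mu(U_{t+b\ell})\ge\frac{\mu(U_t)-4\ell Mq^{-\ell}}{\mu(U_t)+2Mq^{-\ell}}\ge\frac{6\ell}{10\ell+2}\ge\frac12.\qquad∎$$

*Proof of Proposition 3.* Suppose $\mu(U_t(W))\ge1/2$. Scan $W$ in order, closing a subwindow as soon as its set $U_t$ has measure at least $\gamma$. One iteration adds at most $2q^{-\ell}\le\gamma/5$ to this measure. Each closed subwindow thus has measure at most $6\gamma/5$, and the remainder has measure below $\gamma<1/5$. By subadditivity, at least $1/(5\gamma)$ subwindows are closed. By Lemma 8, each of them has measure at least $1/2$ at time $t+b\ell$, provided that $t+b\ell<T$.

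To start, take $W=\mathbb Z_{[1,k^*]}$ and $t=t_0$. Since $S_1(t_0)$ is a singleton, Lemma 7 shows that $U_{t_0}(W)$ is an interval containing $y_0(t_0)\le\delta$. It also contains $1$, because the task is completed. Its measure is therefore at least $1-2q^{-\ell}\ge1/2$.

Apply the splitting at each time $t_0,t_0+b\ell,\dots$ below $T$. There are $\lceil(T-t_0)/(b\ell)\rceil$ such times. This produces at least $(5\gamma)^{-(T-t_0)/(b\ell)}$ disjoint nonempty windows, which proves (11). ∎

### B. Proof of Theorem 1

*Lower bound.* The case $\theta=1$ is trivial, so let $\theta<1$. Then $P(\theta)>0$.

Fix $b$ and sort the cylinders of depth $b$ into at most $bL$ classes with lengths in dyadic ranges $[\rho,2\rho)$. Some class $\Omega$, of size $q$, satisfies $q(2\rho)^\theta\ge Z_b(\theta)/(bL)$. By (4), we may take $E=D/\rho$. Then (5) gives

$$qE^{-\theta}\ge\frac{e^{bP(\theta)}}{2D^2bL}.$$

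In particular, $q\ge2$ for large $b$.

Apply Proposition 3 with the largest admissible $\ell$, so that $\ell\sim\log(1/\delta)/\log E$. Since $t_0/T\to0$,

$$\liminf\frac{\log k^*}{T}\ge\frac{\log q-\theta\log E}{b}\ge P(\theta)-\frac{\log(2D^2bL)}b,$$

uniformly over schemes and noise realizations. Let $b\to\infty$.

*Upper bound.* We have $n_0,n=O(1/\delta)$ and $J,H=O(\log(1/\delta))$. If $\theta=0$, the bound $2n_0+nd^{T-t_0}$ for the direct schedule gives the rate $\log d=P(0)$.

Now let $\theta>0$, so that $R=\delta^{-\theta+o(1)}$. Fix $\zeta>0$ and set $\kappa=P(\theta)+2\zeta$. By Lemmas 1 and 4, for small $\delta$ every possible $\hat\phi$ has pressure at most $P(\theta)+\zeta$ at $\theta$.

Cells have length at least $a/(DL)$. Applying (5) to $\hat\phi$ therefore gives

$$n_\ell\le D^2L\,a^{-\theta}e^{\ell(P(\theta)+\zeta)}.$$

Moreover, there are no cells of depth less than $\log(1/a)/\log L$. The left side of (10) is thus at most

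$$\frac{8D^2LJ^2H^2}{R}\,a^{-\theta+\zeta/\log L}=\delta^{\zeta/\log L+o(1)}\to0.$$

By Propositions 1 and 2, Algorithm 1 completes the task within $2n_0+3Tn^3He^{\kappa T}=e^{(\kappa+o(1))T}$ iterations. Let $\zeta\to0$. ∎
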